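# Estimating the Probability of Meeting a Deadline in Flow Lines and Planar Networks: A Log-Concavity Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the probability $\ell$ that a flow line or planar activity network with independent durations finishes by a deadline, however rare that event is. If the durations have explicitly listed integer distributions whose *distribution functions* are log-concave, we give a fully polynomial randomized approximation scheme. It uses a recent counting algorithm of Chen and Liu. Conversely, let $F$ be any single distribution whose distribution function is not log-concave, and let $\zeta>0$. Unless NP = RP, no polynomial-time method approximates $\ell$ within a factor $2^{n^{1-\zeta}}$ on flow lines in which $n$ operations have law $F$ and the rest are deterministic. The same criterion applies to real-valued durations, where the algorithm queries quantile functions and its cost is polynomial also in $\log(1/\ell)$. Parallel results hold for upper tails of planar shortest paths and of maximum flows.

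## 1 Introduction

A basic question about a stochastic production or project model is whether the work will be finished by its due date. When the due date is tight, the probability $\ell$ of meeting it is small, and crude Monte Carlo needs about $1/\ell$ runs. Importance sampling and splitting try to replace this cost by a polynomial one.

Homem-de-Mello and Rubinstein [16] developed the cross-entropy (CE) method for such static models. Their examples are shortest and longest paths in stochastic networks, in particular a flow line, and their benchmark is the *polynomial-time estimator*. They prove that their adaptive procedure terminates, but give no general bound on its cost. Later efficiency results, such as [4], fix the dimension and let the threshold grow. A prior question remains: for which input distributions does a polynomial-time estimator exist at all when the system is large?

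We answer it for the event that the line finishes on time, which is how the goal is worded in [16, Section 6]. The tables there concern an overrun of the deadline. Estimating a rare overrun is a different problem, which is not treated here.

Exact evaluation is #P-hard [15]; see also [2] for identically distributed lengths and [1] for networks of bounded treewidth. For log-concave *densities*, approximation reduces to convex integration [8]. For two-state components, approximation schemes are known for two-terminal reliability in acyclic graphs [12] and in general graphs [11]. Chen and Liu [5] obtained one for the existence of disjoint linkages, from their algorithm for counting common bases of two matroids. In the deterministic setting, shortening a project at least cost is easy for linear costs [13] and NP-hard for general discrete costs [6].

The purpose of this paper is to locate the boundary exactly. It is log-concavity of the distribution function, which is weaker than log-concavity of the density or mass function. Theorem 2.1 gives the statement and its computational models.

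For integer durations on planar networks, section 3 represents every log-concave distribution function by a small network of fair coins. This reduces the problem to [5], which we use as a black box. Section 4 gives examples. Section 5 shows that *any* failure of log-concavity, together with deterministic operations, makes the problem NP-hard on flow lines. Section 6 proves hardness when jobs are identical and each station has its own listed distribution, as in [16]. It also treats shortest paths and maximum flows.

## 2 Background on Networks and Complexity

### 2.1 Activity Networks and Flow Lines

Time takes values in $\mathbb T$, which is either $\mathbb Z$ or $\mathbb R$. A *constant* is a rational element of $\mathbb T$.

A *network* is an acyclic directed multigraph with one source and one sink. We call it *planar* if it is drawn without crossings and with both terminals on the outer face. Its arcs, or activities, have independent durations $Y_e\in\mathbb T\cap[0,\infty)$. Let $\mathcal M(\mathbf Y)$ be the length of the longest path. For a constant $x$ we wish to estimate
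$$\ell=P(\mathcal M(\mathbf Y)\le x).\tag{2.1}$$

A *schedule* is a map $h$ from the vertices to $\mathbb T$. Its *increment* on $e=(u,v)$ is $y_e=h(v)-h(u)$, and its *total* is $h(\text{sink})-h(\text{source})$. The network is on time if and only if some schedule of total $x$ has $y_e\ge Y_e$ for all $e$.

In a *flow line*, job $j\le J$ leaves station $k\le K$ at time
$$C_{kj}=\max(C_{k-1,j},C_{k,j-1})+Y_{kj},\qquad C_{k0}=C_{0j}=0,$$
and $\mathcal M=C_{KJ}$. Splitting each grid point into an arc makes this a planar network.

Conversely, the $m$ arcs of a planar network can be ranked in two ways, in polynomial time, so that $e$ precedes $e'$ on a path exactly when it comes first in both rankings. This is the dominance drawing [7, Chapter 4] of the network with each arc subdivided. Use the two ranks as station and job, and give all other operations duration zero. We obtain an $m\times m$ flow line with the same $\mathcal M$ and at most one nonzero operation per station. Thus the two models are equivalent.

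### 2.2 Polynomial-Time Estimators

A *fully polynomial randomized approximation scheme* (FPRAS) returns a number in $[(1-\varepsilon)\ell,(1+\varepsilon)\ell]$ with probability at least $3/4$, in time polynomial in the input size and $1/\varepsilon$. Taking a median of $O(\log(1/\delta))$ runs reduces the failure probability to $\delta$. An unbiased estimator with polynomial cost and polynomial squared coefficient of variation (SCV) gives an FPRAS by averaging.

A distribution is *listed* if its finitely many values and their rational probabilities are given in binary. We use two known algorithms.

**Volume** [8]. Suppose a convex body in $\mathbb R^d$ is given by a membership oracle and by inscribed and circumscribed balls. Its volume can be approximated as above in time polynomial in $d$, $1/\varepsilon$ and the ratio of the radii.

**Common bases** [5]. The number of common bases of two matroids on the same ground set, given by independence oracles, has an FPRAS.

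### 2.3 The Dichotomy

Write $F(y)=P(Y\le y)$. We call $F$ *log-concave on* $\mathbb T$ if $-\log F:\mathbb T\to[0,\infty]$ is convex. For $\mathbb T=\mathbb Z$ this means $F(y)^2\ge F(y-1)F(y+1)$ for all $y$, and it forces the support to be an interval of integers. Constants satisfy the condition.

**Assumption A:** The distribution function of every $Y_e$ is log-concave on $\mathbb T$.

**Theorem 2.1**

*(a) Let $\mathbb T=\mathbb Z$. For planar networks and flow lines with listed distributions satisfying Assumption A, $\ell$ has an FPRAS.*

*(b) Let $\mathbb T=\mathbb R$. For any network satisfying Assumption A with $\ell>0$, one can estimate $\ell$ to relative error $\varepsilon$ with probability at least $3/4$. The number of arithmetic operations and quantile evaluations is polynomial in the size of the network, $1/\varepsilon$ and $\log(1/\ell)$.*

*(c) Let $\mathbb T$ be either time scale. Fix $\zeta>0$ and a law $F$ on $\mathbb T\cap[0,\infty)$ that is not log-concave on $\mathbb T$. Consider planar networks, or flow lines, in which $n$ durations have law $F$ and the others are constants. Unless NP = RP, no randomized algorithm approximates $\ell$ within a factor $2^{n^{1-\zeta}}$, with probability $3/4$, in time polynomial in the input size and $\log(1/\ell)$. This holds even if all constants are written in unary.*

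Part (c) assumes no regularity or computability of $F$.

## 3 Basic Algorithm

### 3.1 Real-Valued Durations

This case is short. We transform the inputs to exponential variables, a familiar device in rare event simulation [18], and find that the event becomes convex.

**Proof of Theorem 2.1(b).** We use only that $\mathcal M$ is convex and nondecreasing in its $m$ arguments. For $u>0$ put $\psi_e(u)=\min\{y:F_e(y)\ge e^{-u}\}$. This function is nonincreasing. It is convex because its epigraph is $\{(u,y):u>0,\ -\log F_e(y)\le u\}$. It maps a standard exponential variable to one of law $F_e$. Hence
$$\ell=\int_{\mathcal K}e^{-S}\,d\mathbf u,\qquad S=\sum_eu_e,\qquad \mathcal K=\{\mathbf u>0:\mathcal M(\psi(\mathbf u))\le x\},$$
where $\mathcal K$ is convex and closed under increasing coordinates.

Find the least $R\in\{1,2,4,\dots\}$ with $(R,\dots,R)\in\mathcal K$. Then $\ell\ge e^{-mR}$. If $R>1$, also $\ell\le me^{-R/2}$, so $R\le2\log(m/\ell)$. Since $\mathbb Ee^{S/2}=2^m$, we have $P(S\ge s\mid\mathcal K)\le2^me^{mR-s/2}$. Thus $\mathbb E[S^2\mid\mathcal K]=O(m^2R^2)$.

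The convex body
$$\{(\mathbf u,z_1,\dots,z_k):\mathbf u\in\mathcal K,\ 0\le z_i\le1-S/k\}$$
has volume $\int_{\mathcal K}(1-S/k)_+^k\,d\mathbf u$. Because $0\le e^{-S}-(1-S/k)_+^k\le S^2e^{-S}/k$, this is within $\varepsilon\ell/3$ of $\ell$ when $k$ is a large multiple of $m^2R^2/\varepsilon$. The body contains $[R,R+1]^m\times[0,\frac12]^k$ and lies in $[0,k]^{m+k}$. The volume algorithm finishes the proof. ∎

### 3.2 Finite Support Distributions

For integer durations $\psi_e$ is a step function, and convexity is lost. We solve a flow problem instead.

Take a directed multigraph with $m$ arcs, independent integer capacities $X_e\ge0$, and prescribed integer net outflows at its vertices. Call it *feasible* if some flow $0\le f\le X$ has those net outflows. Such a flow can be taken integral.

**Proposition 3.1** *Suppose the capacities have listed distributions and each $y\mapsto P(X_e\ge y)$ is log-concave on $\mathbb Z$. Then the probability of feasibility has an FPRAS. The graph need not be planar or acyclic.*

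**Proof.** *Step 1: small capacities.* The support of $X_e$ is an integer interval $[\alpha_e,\beta_e]$, so $U_0=1+\max_e(\beta_e-\alpha_e)$ is at most the input size. Compute an integral feasible flow $f^*$ for the capacities $\beta_e$. If there is none, return 0.

Suppose $f$ is feasible for $X$. Decompose $f-f^*$ into unit cycles that agree with it in sign on every arc. For each $e$ with $f_e^*>X_e$, keep $f_e^*-X_e\le U_0$ cycles that decrease the flow on $e$. Adding the kept cycles to $f^*$ gives a flow lying coordinatewise between $f^*$ and $f$. This flow is feasible for $X$ and is within $mU_0$ of $f^*$ on every arc.

We may therefore subtract $(f_e^*-mU_0)_+\le\alpha_e$ from the flow and capacity of each arc, adjust the net outflows, and cap the capacities at $U=2mU_0$. Feasibility and log-concavity are preserved. All net outflows are now polynomially bounded. We keep the notation $X_e,\beta_e$.

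*Step 2: a geometric variable from fair coins.* For positive integers $k,s$ put $r=k/(k+1)$. Let $B$ be the number of heads in $(2k+1)s$ fair tosses. Let $Z$ be $B-(k+1)s$ conditioned on being nonnegative. For $0\le i\le ks$,
$$r\Big(1-\frac{2i+1}s\Big)\le\frac{P(Z=i+1)}{P(Z=i)}=\frac{ks-i}{(k+1)s+i+1}\le r.$$
The upper bound gives $\mathbb E[Z\mid Z\ge i]\le i+k$. Averaging the ratio over $Z\ge i$, we obtain
$$r\Big(1-\frac{2i+2k+1}s\Big)\le\frac{P(Z\ge i+1)}{P(Z\ge i)}\le r.$$
Hence, if $s\ge2(2U+2k+1)$,
$$|\log P(Z\ge i)-i\log r|\le\frac{2U(2U+2k+1)}s,\qquad0\le i\le U.\tag{3.1}$$

*Step 3: each capacity is nearly a minimum of shifted copies of $Z$.* Fix an arc and omit its index. The function $-\log P(X\ge y)$ is convex, nondecreasing and zero at 0. So there are $w_j\ge0$ with
$$-\log P(X\ge y)=\sum_{j=0}^{\beta-1}w_j(y-j)_+,\qquad0\le y\le\beta.$$
Here $\sum_jw_j\le-\log P(X\ge\beta)$, which is at most the input size.

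Choose integers $n_j\ge0$ within 1 of $w_j/\log(1/r)$. Let $X'$ be the minimum of $\beta$ and of independent variables $j+Z$, with $n_j$ copies for each $j$. By (3.1), for $y\le\beta$,
$$\Big|\log\frac{P(X'\ge y)}{P(X\ge y)}\Big|\le\frac{U^2}k+\frac{2U(2U+2k+1)}s\sum_jn_j.$$
Both probabilities vanish for $y>\beta$. Choose $k$ and then $s$, both polynomially large, to make the right side at most $\varepsilon/(10m)$.

Given all other capacities, feasibility means that $X_e$ is at least some threshold. Replacing the $X_e$ by the $X_e'$, one at a time, therefore changes its probability by a factor within $e^{\pm\varepsilon/10}$.

*Step 4: a network of coins.* Arcs in series realize a minimum. To realize capacity $j+Z$ from $u$ to $v$, introduce vertices $u',v'$ with the following arcs:

- an arc $u\to v$ of capacity $j$;
- arcs $u\to u'$ and $v'\to v$ of capacity $U$;
- $(2k+1)s$ unit arcs $u'\to v'$, each present with probability $1/2$.

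Give $u'$ a supply of $(k+1)s$ and $v'$ an equal demand. If fewer than $(k+1)s$ unit arcs are present, the graph is infeasible. Conditionally on the contrary, this device acts as an arc of capacity $j+\min(Z,U)$. With $g$ devices in all, the probability of feasibility is that for $X'$ multiplied by the known number $P(B\ge(k+1)s)^g$. Finally, split the deterministic arcs into unit arcs.

*Step 5: two matroids.* We have reached the two-state case. It is essentially Corollary C.10 of [5], and we include the matching argument for completeness.

Build a bipartite graph. Its right side has an element $e^{\rm out}$ located at the tail of each arc $e$, and one element for each unit of demand. Its left side has an element $e^{\rm in}$ located at the head of each arc, and one for each unit of supply. Join left and right elements located at the same vertex, and join $e^{\rm in}$ to $e^{\rm out}$. For every random arc add a left element $\bar e$, joined only to $e^{\rm out}$.

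The first matroid consists of the sets of left elements that can be matched into the right side. This is a transversal matroid, and independence is tested by bipartite matching. The second is a partition matroid. Its classes are $\{e^{\rm in},\bar e\}$ for random arcs, and singletons otherwise. Its bases correspond to the outcomes of the coins, with $\bar e$ meaning that $e$ is absent. They have as many elements as the right side.

Such a base can be matched if and only if the outcome is feasible. Given a flow, match each unused or absent arc to its own $e^{\rm out}$, and match the remaining elements vertex by vertex. Given a matching, send one unit along each present arc whose two elements are not matched to each other; the matching then enforces the net outflows.

The outcome with all arcs present is feasible, so the two ranks agree. The common bases are thus exactly the feasible outcomes, and [5] counts them approximately. ∎

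### 3.3 The Algorithm

**Proof of Theorem 2.1(a).** Form the planar dual, with the outer face split into a left and a right part. Direct each dual arc from the face on the left of $e$ to the face on its right.

A vector $(y_e)$ is the increment vector of a schedule exactly when the two boundary paths of every inner face have equal sums. Hence schedules of total $x$ correspond to dual flows of value $x$ between the two outer parts.

If $y_e\ge Y_e\ge0$ on all arcs, then $y_e\le x$. Putting $f_e=x-y_e$, we find
$$\mathcal M(\mathbf Y)\le x\iff\text{the dual graph is feasible with capacities }x-Y_e,\tag{3.2}$$
for net outflows determined by $x$ and the graph.

If some $F_e(x)=0$, then $\ell=0$. Otherwise condition on all $Y_e\le x$. By Assumption A the capacities have log-concave survival functions, so Proposition 3.1 applies. ∎

**Algorithm 3.1:**

1. Condition on $Y_e\le x$ and form the flow problem (3.2).
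2. Reduce its capacities, and replace each arc by a series of coin devices.
3. Estimate the number of common bases of the two matroids.
4. Divide by the number of coin outcomes and by $P(B\ge(k+1)s)^g$. Multiply by $\prod_eF_e(x)$.

Fixing a duration preserves Assumption A. The usual passage from counting to sampling [17] therefore gives an estimator of the kind sought in [16].

**Proposition 3.2** *In the setting of Theorem 2.1(a), suppose $\ell>0$. There is an unbiased importance sampling estimator with SCV at most $\varepsilon$, computable in time polynomial in the input size and $1/\varepsilon$.*

**Proof.** Let $p_1,\dots,p_m$ be the mass functions and $p_*$ the smallest positive listed probability. Write $\ell(y_1,\dots,y_i)$ for the probability of being on time given the first $i$ durations. It is either 0 or at least $p_*^m$. We can tell which by setting the other durations to their minima.

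At stage $i$, estimate each nonzero $\ell(y_1,\dots,y_{i-1},y)$ within a factor $e^{\pm\eta}$, and clip the estimate to $[p_*^m,1]$. Draw $y_i$ from the law $q_i$ proportional to $p_i(y)$ times this estimate. Return $L=\prod_ip_i(y_i)/q_i(y_i)$.

Exactly the on-time outcomes can be drawn, so $\mathbb EL=\ell$. If all estimates are accurate, the product telescopes and $L\le e^{2m\eta}\ell$. In any case $L\le p_*^{-m^2}$. If $\delta$ bounds the total failure probability, then
$$\mathbb EL^2/\ell^2\le e^{4m\eta}+\delta p_*^{-2m^2-2m}.$$
Polynomial choices of $1/\eta$ and $\log(1/\delta)$ make this at most $1+\varepsilon$. ∎

## 4 Examples

**Example 4.1** Assumption A holds if the mass function is log-concave, and also if it is nonincreasing from the least support point onward. This covers discrete uniform, binomial, Poisson, geometric and negative binomial durations. An infinite support can be truncated by conditioning on $Y_e\le U$, where $F_e(U)\ge1-\varepsilon/(10m)$. The threshold argument of Step 3 bounds the resulting error.

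On $\mathbb R$ the assumption holds for all gamma, Weibull, lognormal and Pareto laws [3], although many of their densities are not log-concave.

**Example 4.2** Let $F$ give probabilities $\theta,1-2\theta,\theta$ to $0,1,2$, with $\theta\in(0,\frac12]$ rational. Assumption A reads $(1-\theta)^2\ge\theta$. For flow lines built from $F$ and integer constants, there is an FPRAS when
$$\theta<\frac{3-\sqrt5}2=0.3819\ldots,$$
and approximation is NP-hard above that value. The mass function stops being log-concave earlier, at $\theta=1/3$.

**Example 4.3** The uniform law on $\{10,20,30,40\}$ used in [16] satisfies Assumption A when time is measured in units of 10. The laws in Table 6 of [16] have gaps in their supports and violate it.

**Example 4.4** Take a bipartite graph with $n$ vertices, none isolated. Direct its edges from left to right and give them duration zero. Join the source to each left vertex, and each right vertex to the sink, by an activity uniform on $\{0,1\}$. For $x=1$, the number $2^n\ell$ counts the independent sets of the graph. Removing planarity from Theorem 2.1(a) would therefore give an FPRAS for the problem #BIS of [9]. Compare [12, Theorem 2].

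## 5 Necessity of Log-Concavity

Fix $F$ as in Theorem 2.1(c) and put $c=-\log F$. This function is nonincreasing and lower semicontinuous. It is infinite on the negative axis and tends to 0 at infinity. We allow negative constants for now and remove them at the end.

The proof has three parts. Parallel copies turn probabilities into costs. After a linear term is added, $c$ has two separated minima, and these encode graph colorings. Finally, we build arcs of nearly linear cost that cancel the added term.

### 5.1 From Probabilities to Costs

Consider a network with $n_0$ activities of law $F$, the others being constants $d_e$. The *cost* of a schedule is the sum of $c(y_e)$ over the random activities. It is infinite if $y_e<d_e$ on some constant activity. Let $C^*$ be the infimum of the cost over schedules of total $x$.

**Lemma 5.1** *Replace each random activity by $N\ge2$ independent parallel copies. Then*
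$$e^{-NC^*}\le\ell\le N^{n_0}e^{-(N-1)C^*}.$$

**Proof.** All durations fit a given schedule of cost $C$ with probability $e^{-NC}$. This gives the lower bound.

Let $Z_e$ be the largest of the copies of $e$. If the network is on time, some schedule of total $x$ has $y_e\ge Z_e$ and respects the constants, so $\sum_ec(Z_e)\ge C^*$. Also $P(c(Z_e)\ge u)\le e^{-Nu}$ for $u\ge0$, and hence $\mathbb Ee^{(N-1)c(Z_e)}\le N$. Markov's inequality gives the upper bound. ∎

**Lemma 5.2** *For some $p>0$, the set $W$ of minimizers of $c(y)+py$ on $\mathbb T$ is compact and contains points $a<b$ such that $(a,b)$ meets $\mathbb T$ but not $W$.*

**Proof.** Choose $y_0<y_1<y_2$ in $\mathbb T$ such that $c(y_1)$ lies above the chord through the other two points. Then $c(y_0)<\infty$ and $c(y_1)>c(y_2)$.

Let $g_-(p)$ and $g_+(p)$ be the minima of $c(y)+py$ over $y\le y_1$ and over $y\ge y_1$. They are attained because the sublevel sets are compact. They are finite and concave in $p>0$, hence continuous.

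Comparison with $y_2$ gives $g_+<g_-$ for small $p$. Comparison with $y_0$ gives $g_-<g_+$ for large $p$. Choose $p$ at which they are equal. Then $W$ has points on both sides of $y_1$. Moreover $y_1\notin W$, since a minimizer cannot lie above a chord. Let $a,b$ be the nearest points of $W$ on the two sides. ∎

Let $\mu$ be the minimum in Lemma 5.2, and put
$$V(y)=c(y)+py-\mu\ge0.$$
This function vanishes exactly on $W$. It is bounded away from zero outside every neighborhood of $W$.

### 5.2 Encoding Colorings

A *gadget* is a planar network with three kinds of arcs. Each has an *energy* that depends on its increment $y$; below, $d$ is a constant.

- A *free* arc has energy 0.
- A *bound* $d$ has energy 0 if $y\ge d$, and $\infty$ otherwise.
- A *well* has energy $V(y)$.

The energy of a schedule is the sum over the arcs. A gadget $\epsilon$-*realizes* a nonempty compact set $S\subset\mathbb T$ if two conditions hold:

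1. Every point of $S$ is the total of a schedule of zero energy.
2. For some $\gamma>0$, every schedule of energy below $\gamma$ has total within $\epsilon$ of $S$.

Call $S$ *realizable* if this is possible for every $\epsilon>0$. A single well realizes $W$. Intervals below are intervals of $\mathbb T$.

**Lemma 5.3** *(i) Every compact interval is realizable.*

*(ii) Label the arcs of a planar network with realizable sets $S_e$. The set of totals of schedules with all $y_e\in S_e$ is realizable, if nonempty. In particular, sums, translates and nonempty intersections of realizable sets are realizable.*

**Proof.** (i) Let $w=\max W$ and choose a constant $d\in(w-\epsilon,w]$. Call a well in parallel with the bound $d$ a *rod*. A rod has zero energy at increment $w$, and sufficiently low energy forces its increment within $\epsilon$ of $w$.

On vertices $s,v,u,t$, place rods $s\to u$ and $v\to t$, a bound $d'$ on $v\to u$, and free arcs $s\to v$ and $u\to t$. This is a planar network, and its total is $y_{su}-y_{vu}+y_{vt}$. Every total up to $2w-d'$ is attained at zero energy. Low energy forces the total to be at most $2w-d'+2\epsilon$.

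Given $[\alpha,\beta]$, choose $d'$ with $2w-d'\in[\beta,\beta+\epsilon)$. Add a bound from $s$ to $t$ with a constant in $(\alpha-\epsilon,\alpha]$. The result $3\epsilon$-realizes $[\alpha,\beta]$.

(ii) Substitute an $\epsilon'$-realization for each arc. Condition 1 is clear. If condition 2 failed for every $\epsilon'$, there would be schedules with increments within $\epsilon'$ of the $S_e$ and totals at distance more than $\epsilon$ from the stated set. Normalized to vanish at the source, they are bounded. A limit point as $\epsilon'\to0$ gives a contradiction. Series and parallel connections give sums and intersections, and adding a one-point interval gives translates. ∎

For the rest of this subsection, measure increments in units of 1 if $\mathbb T=\mathbb Z$, and in units of $(b-a)/2$ if $\mathbb T=\mathbb R$. In these units $b-a$ is an integer $\Delta\ge2$.

The set $W\cap[a,b]$ is a translate of $\{0,\Delta\}$. For $i=1,2$,
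$$\big(\{0,\Delta\}+[0,\Delta-i]\big)\cap[\Delta-i,\Delta]=\{\Delta-i,\Delta\}.$$
So $\{0,1\}$, $\{0,2\}$ and $\{0,1,2\}=\{0,1\}+\{0,1\}$ are realizable.

Next take a path $v_0\to v_1\to v_2\to v_3$ with labels $\{0,1\}$. Add arcs $v_0\to v_2$ and $v_1\to v_3$ on opposite sides of it, with labels $\{0,2\}$. The three increments along the path must be equal. Hence $\{0,3\}$ is realizable.

Fix $\frac18$-realizations of $\{-3,0\}$ and of $\{0,1,2\}$. Put a bound $d$ in parallel with the second, and connect the two in series. Taking $d=0$ gives a gadget $\Gamma_0$. Taking a constant $d\in(\frac12,1]$ gives a gadget $\Gamma_1$. They $\frac14$-realize, respectively,
$$S_0=\{-3,-2,-1,0,1,2\},\qquad S_1=\{-2,-1,1,2\}.$$
Fix a rational $\gamma>0$ valid for both. The two gadgets depend only on $F$, and they differ only in the constant of one bound.

We now use the classical correspondence between colorings and potentials [19]. Let $G$ be a planar graph; deciding whether it is 3-colorable is NP-complete [14]. Add edges to make it a triangulation. Orient it acyclically with one source and one sink, adjacent on the outer face [10].

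Replace the edges of $G$ by $\Gamma_1$ and the added edges by $\Gamma_0$. Append a free arc after the sink, and call the result $\mathcal N$. Let $\mathcal N_0$ be the same network with $\Gamma_0$ on every edge.

**Lemma 5.4** *The network $\mathcal N_0$ has a schedule of total 0 and energy 0. So does $\mathcal N$ if $G$ is 3-colorable. Otherwise every schedule of $\mathcal N$ has energy at least $\gamma$.*

**Proof.** For $\mathcal N_0$, give all vertices of $G$ the value 0. For $\mathcal N$, use a proper coloring with values $0,1,2$. Extend inside the gadgets at zero energy, and let the last arc restore the total to 0.

Conversely, suppose a schedule of $\mathcal N$ has energy below $\gamma$. Round its increment on each edge of the triangulation to the nearest integer. Around any face, the signed sum of the rounded values is an integer of modulus at most $3/4$, hence zero. So the rounded values are the increments of an integer function on the vertices. On edges of $G$ they lie in $S_1$. That function, taken modulo 3, is a proper coloring. ∎

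### 5.3 Cancelling the Linear Term

We return to the original units. Activities have cost $c$, whereas a well has energy $V$. To reconcile them we need an arc whose cost has slope $-p$, and we must build it without computing $p$. The cost of a two-terminal network at $y$ means its infimal cost over schedules of total $y$.

**Lemma 5.5** *Given an integer $R\ge1$ and $\delta>0$, one can construct in time polynomial in $R$ and $1/\delta$ an integer $q\ge1$ and a series-parallel network, made of constants and activities of law $F$, whose cost $\sigma$ satisfies*
$$|\sigma(y)-\sigma(0)+qpy|\le q\delta,\qquad|y|\le R.$$
*Moreover, $\sigma(0)$ is polynomially bounded.*

**Proof.** Let $c_k$ be the cost of $k$ activities of law $F$ in series. It is nonincreasing. We have $c_k(y)+py\ge k\mu$, with equality at $ka+i(b-a)$ for $i=0,\dots,k$. Therefore
$$0\le c_k(y)+py-k\mu\le p(b-a),\qquad ka\le y\le kb.\tag{5.1}$$

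Fix a constant $y^*\in(a,b)$. Let $\eta=1$ if $\mathbb T=\mathbb Z$. Otherwise let $1/\eta$ be an integer with $p\eta\le\delta/2$. Connect $q$ chains in parallel, the $i$-th consisting of the constant $-ky^*-i\eta$ followed by $k$ random activities. Then
$$\sigma(y)=\sum_{i=1}^qc_k(y+ky^*+i\eta).$$
Take $k=O(R+q)$ large enough that all arguments lie in $[ka,kb]$ for $|y|\le R$.

The difference $\sigma(y+\eta)-\sigma(y)$ telescopes to two values of $c_k$ at distance $q\eta$. By (5.1), it is within $p(b-a)$ of $-qp\eta$. So the error in the lemma is at most $p(b-a)R/\eta$ at multiples of $\eta$. Choose $q$ to make this at most $q\delta/2$.

If $\mathbb T=\mathbb R$, monotonicity of $\sigma$ adds at most $qp\eta\le q\delta/2$ between those multiples. The bound on $\sigma(0)$ follows from (5.1). All choices use only $y^*$ and fixed rational bounds on quantities determined by $F$. ∎

**Proof of Theorem 2.1(c).** Let $m$ be the number of arcs of $\mathcal N$, and let $\nu$ number its vertices in topological order, starting from 0.

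Choose a positive integer $B_0$, depending only on $F$, that exceeds $b$, all bound constants, and the moduli of all increments in the zero-energy schedules of Lemma 5.4. This is possible because those schedules need only finitely many gadget configurations.

Restrict attention to schedules of total 0 with all increments at least $-mB_0$. Every arc lies on a source-sink path, so all increments then have modulus at most $R=m^2B_0$. Lemma 5.4 remains valid under this restriction. Both networks also have such a schedule of polynomially bounded energy: take $h=B_0\nu$, except that $h=0$ at the sink.

Choose one source-sink path through each arc. Let $\phi_e\in[1,m]$ count the chosen paths that use $e$. For every schedule of total 0,
$$\sum_e\phi_ey_e=0.\tag{5.2}$$

Apply Lemma 5.5 with $\delta=\gamma/(8m^2)$. Replace each arc $e$ by the constant $-mB_0$ in parallel with:

- for a free arc, $\phi_e$ copies of the network of Lemma 5.5;
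- for a bound $d$, the constant $d$ and $\phi_e$ such copies;
- for a well, $q$ single activities of law $F$ and $\phi_e-1$ such copies.

The result is planar. Since $qc(y)=qV(y)-qpy+q\mu$, the replacement of $e$ has cost
$$A_e-qp\phi_ey_e+q\cdot(\text{energy of }e),$$
up to an error of at most $q\phi_e\delta$. Here $A_e$ does not depend on $y_e$, and it is the same in $\mathcal N$ and $\mathcal N_0$.

Sum over $e$. The linear terms vanish by (5.2), and the errors add up to at most $q\gamma/8$. Let $C^*$ and $C_0^*$ be the two infimal costs for deadline 0. Both are polynomially bounded, and Lemma 5.4 gives
$$C^*-C_0^*\le\frac{q\gamma}4\ \text{ if $G$ is 3-colorable},\qquad C^*-C_0^*\ge\frac{3q\gamma}4\ \text{ otherwise}.\tag{5.3}$$

To remove negative constants, take a polynomially large integer $D$. Add the constant $D(\nu(v)-\nu(u))$ to every parallel branch that replaces an arc $(u,v)$. Every source-sink path grows by $D\nu(\text{sink})$, which we take as the deadline. The costs are unchanged, and all constants have polynomially bounded numerators and denominators.

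Now take $N$ parallel copies of each of the $n_0$ random activities, so that $n=Nn_0$. Let $\ell$ and $\ell_0$ be the two probabilities. By Lemma 5.1,
$$\big|\log(\ell_0/\ell)-N(C^*-C_0^*)\big|\le C^*+C_0^*+n_0\log N.$$
Approximations within a factor $2^{n^{1-\zeta}}$ add an error of at most $2(Nn_0)^{1-\zeta}$. For a polynomially large $N$, the two errors sum to less than $Nq\gamma/8$. Also $\log(1/\ell)$ and $\log(1/\ell_0)$ are polynomially bounded.

By (5.3), comparing the estimate of $\log(\ell_0/\ell)$ with $Nq\gamma/2$ decides 3-colorability. Thus NP ⊆ BPP, which implies NP = RP. Section 2.1 transfers the result to flow lines. ∎

## 6 Related Models

### 6.1 First Case: Identical Jobs

The lines constructed above have job-dependent service times. In [16] the law depends only on the station. This restriction does not remove the difficulty.

**Proposition 6.1** *Consider flow lines in which each station has one listed integer distribution, given in the input and shared by all jobs. Unless NP = RP, $\ell$ cannot be approximated within a factor 2 in randomized polynomial time.*

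**Proof.** Take an $m\times m$ line from Theorem 2.1(c), with $F$ uniform on $\{0,2\}$, deadline $x$ and probability $\ell\ge2^{-m}$. Each station has at most one nonzero operation. Let the integer $B$ exceed $x$ and all possible durations.

Build a line with $m$ jobs and stations $S_0,R_1,S_1,\dots,R_m,S_m$. Station $S_i$ has constant service time $g_i=B(m+1+i)$. At $R_i$, each job draws a label $l\in\{1,\dots,m\}$ with probability proportional to $2^{-H(m+1-l)^2}$. Its service time there is $Bl$ plus a draw from the law of the old operation $(i,l)$. The laws are thus the same for all jobs.

Write $l_{ij}$ and $X_{ij}$ for the label and service time of job $j$ at $R_i$. Departures from $S_{i-1}$ are at least $g_0$ apart and $X_{ij}<g_0$, so no job waits at $R_i$.

Let $D_{ij}$ be the departure time of job $j$ from $S_i$, minus $jg_i+g_1+\dots+g_i$. Then $D_{0j}=0$ and
$$D_{ij}=\max(D_{i,j-1},\ D_{i-1,j}+X_{ij}-Bj),$$
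with the first term absent for $j=1$. Set the deadline so that being on time means $D_{mm}\le x$.

Suppose first that $l_{ij}=j$ for all $i,j$, and call the probability of this array $\pi$. Given this array, $D_{mm}$ has the law of the old completion time, because each old station has at most one nonzero operation.

For any array, $D_{mm}\ge B\sum_i(l_{ij}-j)$ for each $j$. Being on time therefore forces $\sum_i(l_{ij}-j)\le0$, and hence
$$\sum_i(m+1-l_{ij})^2\ge m(m+1-j)^2+\sum_i(l_{ij}-j)^2.$$
So every other array compatible with the deadline has probability at most $2^{-H}\pi$. The new probability lies between $\pi\ell$ and $\pi(\ell+m^{m^2}2^{-H})$. For a polynomially large integer $H$, the upper bound is at most $2\pi\ell$. Since $\pi$ is known, Theorem 2.1(c) applies. ∎

### 6.2 Second Case: Shortest Paths and Maximum Flows

**Proposition 6.2** *Let lengths and capacities be independent and take values in $\mathbb T\cap[0,\infty)$. Consider $P(\text{shortest path}\ge x)$ in planar networks, and $P(\text{maximum flow}\ge x)$ in arbitrary directed graphs. All three parts of Theorem 2.1 hold for each problem, in the same computational models, with the survival function $P(Y\ge y)$ in place of the distribution function.*

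**Proof.** Both performance functions are concave and nondecreasing. So the proof of part (b) applies after a change of sign. Part (a) for flows is Proposition 3.1.

For paths, number the vertices topologically by $\nu$. Replace the value $Y_e$ on $e=(u,v)$ by $D(\nu(v)-\nu(u))-Y_e$, with $D$ large. For bounded variables this exchanges the two events under study, and it exchanges distribution functions with survival functions. This proves part (a) for paths.

For part (c), suppose the survival function of $Y$ violates log-concavity at three points below an integer $T$. The law $F$ of $T-\min(Y,T)$ is then not log-concave. Take the hard networks for $F$, with deadline $x\ge T$.

The transformation above turns an activity of law $F$ into a constant plus $\min(Y,T)$. For shortest paths, this minimum is realized by two parallel arcs.

For flows use (3.2), which holds on either time scale. The capacity $x-T+\min(Y,T)$ is realized by an arc of capacity $x-T$, in parallel with two arcs in series of capacities $Y$ and $T$. A new source and sink, attached by arcs of constant capacity, express the prescribed net outflows as a maximum flow requirement. ∎

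## 7 Concluding Remarks

For flow lines that may contain deterministic operations, log-concavity of the distribution function determines whether a rare on-time completion can be estimated in polynomial time, unless NP = RP. When the condition fails, the obstruction applies to every method, including CE with any rule for choosing levels and sample sizes. When it holds and the distributions are listed, there is a polynomial-time importance sampler with nearly zero variance.

Several questions remain. The polynomials in section 3 are large, and a practical algorithm would be valuable. For integer durations under Assumption A on non-planar networks, we have only the #BIS lower bound of Example 4.4. Finally, our hardness results do not cover a line in which every operation has the same fixed law.
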